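\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\arcoth}{arcoth}

\begin{document}

\title{The Exact Trade-off between Event Rate and Convergence Rate in Event-triggered Boundary Control of the One-phase Stefan Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much convergence speed a given number of control events can buy in the one-dimensional one-phase Stefan problem. The boundary heat flux is held constant between events and may have either sign, but the liquid must stay at or above the melting temperature. It is shown that, with at most one event per time $h$ on average, no triggering rule and no control law can bring the interface to its setpoint at an exponential rate above $\rho(h)$, the root of an explicit scalar equation. In units of the diffusion time, $\rho(h)$ decreases from $\pi^2$ to $\pi^2/4$ as $h$ grows. Irregular dwell-times lower the bound in proportion to their truncated mean square deviation from $h$, so an optimal trigger must be asymptotically periodic in this mean square sense. The rate $\rho(h)$ is attained by a periodic observer-based controller. This controller uses the exact model and continuous measurements of the interface position and velocity, and it requires a known bound on the initial temperature under which the initial heat alone cannot carry the interface to the setpoint.
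\end{abstract}

\section{Introduction}

The one-phase Stefan problem couples a heat equation in a melt to an ordinary differential equation for the melting front. It is the basic control model for casting, additive manufacturing and thermal storage (Koga \& Krstic, 2020). The model is valid only while the melt is no colder than the melting temperature, so every controller works under a state constraint.

Early control designs include motion planning (Dunbar et al., 2003) and enthalpy feedback (Petrus et al., 2012). Koga, Diagne and Krstic (2019) obtain exponential stability by backstepping and construct an observer driven by the interface. Koga, Karafyllis and Krstic (2019) implement the state feedback with a \textit{Zero-Order-Hold} (ZOH). For a gain $c$ and sampling intervals shorter than $1/c$, they prove decay of the squared error at the rate $\frac18\min\{\alpha/s_r^2,c\}$, where $\alpha$ is the diffusivity and $s_r$ the setpoint. Rathnayake and Diagne (2022), our starting point, let a dynamic trigger choose the update times of the observer-based law, and prove exponential convergence with a positive minimal dwell-time. Koga, Demir and Krstic (2023) treat event-triggering with actuator dynamics. These backstepping flux designs enforce the state constraint by keeping the flux nonnegative, as does the recent tracking design of Koga and Krstic (2026). They give sufficient conditions for particular laws.

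A trigger is introduced in order to save control updates, which raises a question that these works leave open. \emph{For a given average number of events per unit time, what is the fastest convergence compatible with the validity of the model, and can a trigger do better than a clock?} For other systems the second question has been answered both ways. \AA str\"om and Bernhardsson (2002) show that event-based sampling beats periodic sampling for first order stochastic systems. Antunes and Hespanha (2023a), the closest result in spirit to ours, show that it cannot improve on the optimal periodic $\ell_2$ gain of a finite-dimensional linear system while transmitting less often. See also Antunes and Hespanha (2023b) on optimal fixed schedules. In those problems performance is limited by disturbances. Here there are none, and the limit comes from the interaction of the hold with the state constraint.

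This paper answers both questions for the asymptotic exponential rate. Measure time in units of $s_r^2/\alpha$, put $\mu_k=(k-\frac12)^2\pi^2$, and let $\rho(h)$ be the unique root in $(\mu_1,\mu_2)$ of
\begin{equation}\label{rho}
\sum_{k\ge1}\frac{2}{\mu_k}\,\frac{1-e^{-\mu_kh}}{e^{-\rho h}-e^{-\mu_kh}}=0 .
\end{equation}
Theorem \ref{T1} shows that no valid ZOH trajectory with average event rate at most $1/h$ converges faster than $\rho(h)$, and that irregular dwell-times cost a further, quadratic amount. It assumes no bound on the dwell-times or on the flux, and nothing about the information available to the controller. Theorem \ref{T2} attains $\rho(h)$ with period $h$, using the measurements and the observer of Rathnayake and Diagne (2022), for the initial data and setpoints in Assumption \ref{A}. The optimal controller eventually cools the wall. This is unavoidable, since a nonnegative flux never gives a rate above $\pi^2/4<\rho(h)$.

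The number $e^{-\rho(h)h}$ is a zero of a sampled transfer function, in the sense of \AA str\"om et al.\ (1984). It is classical that real zeros restrict the sign of a time-invariant response. The difficulty is that an arbitrary sequence of events has no transfer function. We replace it by an auxiliary solution that touches the melting temperature at every event. A Lyapunov function built from the logarithms of its modes bounds its decay for all schedules at once. Its time derivative, run backwards, then serves as a test function for the nonlinear plant. Adjoint test functions have been used before to extract time limits from positivity constraints on the heat equation (Loh\'eac et al., 2017).

Section 2 states the problem. Section 3 studies the rate $\rho(h)$ and the auxiliary solution. Section 4 contains the two theorems, Section 5 gives numerical values, and Section 6 concludes.

\textit{Notation:} One-sided limits at $\tau$ are written $\tau^\pm$, and $[y]_+=\max\{y,0\}$. The letters $c,C$ denote positive constants that may change from line to line. We set $\omega_k=(k-\frac12)\pi$, $\mu_k=\omega_k^2$ and $w_k=2/\mu_k$ for $k\ge1$, so that $\sum_{k\ge1}w_k=1$. We also set $\mu_0=0$ and $w_0=1$.

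\section{Description of the One-phase Stefan Problem}

The liquid temperature satisfies $T_t=\alpha T_{xx}$ on $0<x<s(t)$, with $-k_cT_x(0,t)=q(t)$, $T(s(t),t)=T_m$ and $\dot s=-\beta T_x(s(t),t)$. We measure length in units of $s_r$, time in units of $s_r^2/\alpha$ and flux in units of $\alpha k_c/(\beta s_r)$, and put $u=\beta(T-T_m)/\alpha$. The setpoint becomes $1$, and the plant becomes
\begin{equation}\label{plant}
\begin{gathered}
u_t=u_{xx},\quad 0<x<s(t),\\
-u_x(0,t)=q(t),\qquad u(s(t),t)=0,\qquad \dot s(t)=-u_x(s(t),t),
\end{gathered}
\end{equation}
with $u(\cdot,0)=u_0$ and $s(0)=s_0\in(0,1)$. For a material of length $L>1$, the model is valid when
\begin{equation}\label{valid}
u(x,t)\ge0\ \text{ on }[0,s(t)],\qquad 0<s(t)<L .
\end{equation}
Solutions are classical, except that $u_x$ has a bounded discontinuity at $x=0$ when $q$ jumps. Integration by parts gives, for smooth $\varphi$,
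\begin{equation}\label{mom}
\frac{d}{dt}\int_0^{s(t)}(1+u)\varphi\,dx=q(t)\varphi(0)+u(0,t)\varphi'(0)+\int_0^{s(t)}u\varphi''dx .
\end{equation}

\begin{dfn}\label{D}
Let $0=t_0<t_1<\cdots$ be a sequence of event times that is finite or tends to infinity, and let $q$ be constant between consecutive events (and after the last one, if there is one). A global solution of \eqref{plant} with this flux is \emph{admissible} if it satisfies \eqref{valid}, $s(t)\to1$ and $\int_0^{s(t)}u\,dx\to0$. Its \emph{convergence rate}, \emph{event count} and \emph{jitter} relative to $h>0$ are
\[
r=\liminf_{t\to\infty}\frac1t\log\frac1{1-s(t)},\qquad N(t)=\#\{j\ge1:t_j\le t\},\qquad J_h(t)=\sum_{j=1}^{N(t)}f_h(t_j-t_{j-1}),
\]
where $f_h(d)=\min\{1,(d-h)^2\}$.
\end{dfn}

The definition does not say how the events or the flux values are generated. It therefore covers time-triggered, event-triggered and self-triggered control, with state or output feedback.

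\begin{lem}\label{Lmom}
An admissible solution satisfies $\dot s\ge0$ and $s\le1$. For all large $t$ it has $u(x,t)>0$ on $0<x<s(t)$. Moreover,
\begin{equation}\label{tail}
2\int_t^\infty\!\!\int_0^{s(\tau)}u\,dx\,d\tau\le1-s(t).
\end{equation}
\end{lem}
\textit{Proof:} Since $u\ge0$ vanishes at the interface, $\dot s\ge0$, and so $s\le1$. Since $s_0<1$, $u$ is not identically zero, and the strong maximum principle gives the positivity. By \eqref{mom} with $\varphi=x^2$, the left side of \eqref{tail} equals $\frac13(1-s^3(t))-\int_0^{s(t)}x^2u\,dx\le1-s(t)$. \hfill$\qed$

\begin{rmk}\label{Rpos}\rm
If $q(t)\ge0$ for all large $t$, then $r\le\pi^2/4$. Indeed, fix $\ell\in(0,1)$ and let $y=\int_0^\ell u\cos\frac{\pi x}{2\ell}dx$. For large $t$ we have $y>0$ and $\dot y=q+\frac{\pi}{2\ell}u(\ell,t)-\mu_1\ell^{-2}y\ge-\mu_1\ell^{-2}y$. Now apply \eqref{tail} and let $\ell\to1$. This argument does not need $q$ to be piecewise constant.
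\end{rmk}

The next assumption is used only to construct a controller. It follows from the conditions on the initial data and the setpoint in Rathnayake and Diagne (2022).

\begin{ass}\label{A}
$u_0\in C^1[0,s_0]$ and $0\le u_0(x)\le H(s_0-x)$, where $H$ is known and $s_0+Hs_0^2/2<1$.
\end{ass}

We use the following classical fact (Sherman, 1970; Fasano \& Primicerio, 1977). For $C^1$ data vanishing at the interface and a constant flux of either sign, \eqref{plant} has a unique local solution, which can be continued while $s$ stays away from $0$ and $\dot s$ stays bounded. We apply it on successive holding intervals. As long as $u(0,t)\ge0$, and in particular as long as $q\ge0$, the maximum principle gives $u\ge0$ and $\dot s\ge0$. Under Assumption \ref{A}, comparison with $B(s(t)-x)$, where $B=\max\{H,\sup q\}$, then gives $\dot s\le B$. Hence the solution cannot break down while $u(0,t)\ge0$.

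\section{The Sampling Zero and the Touching Solution}

Fix $h>0$. Constants in this section depend only on $h$.

\subsection{The rate $\rho(h)$}

Put $z_k=e^{-\mu_kh}$ for $k\ge0$. The function $\xi\mapsto\sum_{k\ge1}w_k(1-z_k)/(\xi-z_k)$ is the ZOH transfer function from $q$ to $u(0,\cdot)$ when the interface is frozen at $1$. It decreases strictly from $+\infty$ to $-\infty$ on $(z_2,z_1)$. Thus \eqref{rho} defines a unique $\rho=\rho(h)\in(\mu_1,\mu_2)$, which is smooth in $h$. Write $z=e^{-\rho h}$ and
\[
\Gamma_k=\frac{z+z_k}{z-z_k}=\coth\frac{(\mu_k-\rho)h}{2},\qquad k\ge0 .
\]
Since $\Gamma_k-\Gamma_0=\frac{2z(1-z_k)}{(1-z)(z-z_k)}$, equation \eqref{rho} is equivalent to
\begin{equation}\label{mean}
\Gamma_0=\sum_{k\ge1}w_k\Gamma_k .
\end{equation}

\begin{lem}\label{Lrho}
For every $h>0$, $\pi^2/4<\rho(h)<\pi^2$. With $\zeta$ the Riemann zeta function,
\[
\pi^2-\rho(h)\sim\pi^{5/2}\zeta(\tfrac32)\,h^{3/2}\quad(h\to0),\qquad
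\rho(h)-\frac{\pi^2}4\sim\frac1h\log\frac{\pi^2}{\pi^2-8}\quad(h\to\infty).
\]
\end{lem}
\textit{Proof:} The function $\Lambda(y)=\coth y-1/y=\sum_{i\ge1}2y/(y^2+\pi^2i^2)$ is odd, increasing, bounded and Lipschitz. Using $\sum_{k\ge1}2/(\mu_k-\rho)=\tan\sqrt\rho/\sqrt\rho$, we rewrite \eqref{mean} as
\[
-\frac{\tan\sqrt\rho}{\rho^{3/2}}=\frac h2\sum_{k\ge1}w_k\Big[\Lambda\Big(\frac{(\mu_k-\rho)h}2\Big)+\Lambda\Big(\frac{\rho h}2\Big)\Big].
\]
Each bracket is positive, so $\tan\sqrt\rho<0$ and $\rho<\pi^2$. As $h\to0$ the right side tends to $0$. Hence $\rho\to\pi^2$, and the left side is asymptotic to $(\pi^2-\rho)/(2\pi^4)$. The sum equals $\sum_k w_k\Lambda(\mu_kh/2)+O(h)$, and this Riemann sum is asymptotic to
\[
\frac{\sqrt h}{\pi}\int_0^\infty\frac{2\Lambda(y^2/2)}{y^2}dy=\frac{\sqrt h}{\pi}\sum_{i\ge1}\int_0^\infty\frac{8\,dy}{y^4+4\pi^2i^2}=\pi^{-3/2}\zeta(\tfrac32)\sqrt h .
\]
This gives the first formula. As $h\to\infty$, $\Gamma_0\to-1$ and $\Gamma_k\to1$ uniformly in $k\ge2$. So $w_1|\Gamma_1|\to2-w_1$, that is, $e^{(\rho-\mu_1)h}\to1/(1-w_1)$, where $w_1=8/\pi^2$. \hfill$\qed$

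\medskip
For $k\ge0$ let $\vartheta_k^*=|\mu_k-\rho|h/2$ and $p_k=w_k/\sinh^2\vartheta_k^*=w_k(\Gamma_k^2-1)$. Note that $p_k=O(e^{-\mu_kh})$. Define
\begin{equation}\label{sk}
P=\sum_{k\ge1}p_k-p_0,\qquad \sigma=\frac1P\sum_{k\ge1}p_k\mu_k,\qquad \kappa=h(\rho-\sigma).
\end{equation}
By \eqref{mean}, $P=\sum_{k\ge1}w_k\Gamma_k^2-\Gamma_0^2$ is the variance of a nonconstant sequence, so $P>0$ and $\sigma>0$. Directly from the definitions,
\begin{equation}\label{Pk}
\sigma+\frac\kappa h=\rho,\qquad P\kappa=2\Big(p_1\vartheta_1^*-\sum_{k\ne1}p_k\vartheta_k^*\Big).
\end{equation}
Here and below, sums over $k\ne1$ include $k=0$. Equation \eqref{mean} says that $\vartheta^*$ solves
\begin{equation}\label{con}
w_1\coth\vartheta_1=\sum_{k\ne1}w_k\coth\vartheta_k .
\end{equation}

The next lemma is the source of the optimality of periodic sampling. Its first step is an instance of the classical convexity test for generalized means (Hardy et al., 1952, Section 3.16).

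\begin{lem}\label{Lconv}
There is $\gamma_0>0$ such that every positive sequence $(\vartheta_k)_{k\ge0}$ that solves \eqref{con} and has $\sum_kp_k\vartheta_k<\infty$ satisfies
\begin{equation}\label{tang}
2\Big(p_1\vartheta_1-\sum_{k\ne1}p_k\vartheta_k\Big)\le P\kappa-\gamma_0D(\vartheta),
\end{equation}
where $D(\vartheta)=\min\{1,(\vartheta_0-\vartheta_0^*)^2+(\vartheta_1-\vartheta_1^*)^2\}$. Moreover, $\kappa>0$ and $\rho'(h)=-\kappa/h^2$.
\end{lem}
\textit{Proof:} Take finitely many weights $c_k>0$ with $S=\sum c_k\ge1$. Let $F_k=\coth\vartheta_k$, $F=\sum c_kF_k$ and $\Theta=\arcoth F$. Along a line with direction $(\delta_k)\ne0$,
\[
F'=-\sum c_k(F_k^2-1)\delta_k,\qquad F''=2\sum c_kF_k(F_k^2-1)\delta_k^2>0 .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
2FF'^2\le F''\Big(F^2-F\sum c_k/F_k\Big)\le F''(F^2-S^2).
\]
Therefore
\[
\Theta''=\frac{2FF'^2-(F^2-1)F''}{(F^2-1)^2}\le-\frac{(S^2-1)F''}{(F^2-1)^2}.
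\]
So $\Theta$ is concave, with negative definite Hessian if $S>1$. Also $\partial_k\Theta=c_k\sinh^2\Theta/\sinh^2\vartheta_k$.

Let $\bar w=1-w_1$. Define $\bar\vartheta$ by $\bar w\coth\bar\vartheta=\sum_{k\ge2}w_k\coth\vartheta_k$, define $\bar\vartheta^*$ likewise, and put $\bar p=\bar w/\sinh^2\bar\vartheta^*$. Apply the tangent plane inequality at $\vartheta^*$ with the weights $w_2,\dots,w_m$ normalized to sum $1$, and let $m\to\infty$. This gives
\begin{equation}\label{agg}
\bar p\,(\bar\vartheta-\bar\vartheta^*)\le\sum_{k\ge2}p_k(\vartheta_k-\vartheta_k^*).
\end{equation}
By \eqref{con}, $\vartheta_1=\Theta(\vartheta_0,\bar\vartheta)$ with the two weights $1/w_1$ and $\bar w/w_1$, whose sum exceeds $1$. The function
\[
\Delta(\vartheta_0,\bar\vartheta)=p_0(\vartheta_0-\vartheta_0^*)+\bar p\,(\bar\vartheta-\bar\vartheta^*)-p_1\big(\Theta(\vartheta_0,\bar\vartheta)-\vartheta_1^*\big)
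\]
has positive definite Hessian on $(0,\infty)^2$ and vanishes with its gradient at $(\vartheta_0^*,\bar\vartheta^*)$. Hence $\Delta\ge c\min\{1,(\vartheta_0-\vartheta_0^*)^2+(\bar\vartheta-\bar\vartheta^*)^2\}$. Since $\Theta$ is locally Lipschitz, $\Delta\ge cD(\vartheta)$. Together with \eqref{agg} and \eqref{Pk}, this is \eqref{tang}.

Now give all $\vartheta_k$ with $k\ne1$ a common value and let it tend to $0$. Then $\vartheta_1\to0$ and the left side of \eqref{tang} tends to $0$, while $D$ has a positive limit. So $\kappa>0$. Finally, differentiating \eqref{mean} in $h$ gives $P\,(h\rho)'=\sum_{k\ge1}p_k\mu_k$. Thus $(h\rho)'=\sigma$ and $\rho'=-\kappa/h^2$. \hfill$\qed$

\subsection{The touching solution of an arbitrary schedule}

Let $0=\tau_0<\tau_1<\dots<\tau_n$ be arbitrary nodes. Consider the impulsive system, indexed by $k\ge0$,
\begin{equation}\label{Y}
\begin{gathered}
\dot Y_k=-\mu_kY_k\ \text{ between nodes},\qquad Y_k(\tau_j^+)=Y_k(\tau_j^-)+a_j\quad(0\le j<n),\\
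Y_k(0^-)=Y_k^*:=\frac{z_k}{z-z_k},\qquad v=Y_0-\sum_{k\ge1}w_kY_k .
\end{gathered}
\end{equation}
All modes receive the same jump, so $v$ is continuous. Since $Y_k^*=(\Gamma_k-1)/2$, \eqref{mean} gives $v(0)=0$. The function $Y_0(1-x)-\sum_{k\ge1}w_kY_k\cos\omega_kx$ solves the heat equation on $(0,1)$ and vanishes at $x=1$. Its flux is the piecewise constant function $Y_0$, and its wall temperature is $v$. We choose the jumps so that $v$ touches zero at every node.

\begin{lem}\label{Ltouch}
There are unique $a_0,\dots,a_{n-1}$ for which $v(\tau_j)=0$ for all $j$, and they are positive. For this \emph{touching solution}, $v\ge0$, $Y_0<0$, $Y_1<0$ and $Y_k>0$ for $k\ge2$. Moreover,
\begin{equation}\label{neg}
\sum_{k\ge1}Y_k(\tau_j^-)<0,\qquad 0\le j\le n .
\end{equation}
\end{lem}
\textit{Proof:} On an interval without jumps on which $Y_k>0$ for all $k\ge2$, the function
\begin{equation}\label{dec}
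e^{\mu_1\tau}\dot v=2\sum_{k\ge1}e^{\mu_1\tau}Y_k
\end{equation}
is strictly decreasing. If $v$ vanishes at both ends of such an interval, Rolle's theorem shows that $v>0$ inside and that $\sum_{k\ge1}Y_k<0$ at the right end.

The vector $Y^*$ has the stated signs because $z_2<z<z_1$. A unit jump followed by a time $h$ of free evolution maps $Y^*$ to $zY^*$. The preceding observation therefore gives \eqref{neg} for $j=0$.

Suppose the claims hold up to $\tau_j^-$, and put $d=\tau_{j+1}-\tau_j$. Without a jump, \eqref{dec} would stay negative and $v(\tau_{j+1})$ would be negative. A jump $a$ adds $a\sum_{k\ge1}w_k(1-e^{-\mu_kd})$ to this value. Hence $a_j$ is unique and positive, and $Y_k$ stays positive for $k\ge2$. The observation gives $v\ge0$ on $[\tau_j,\tau_{j+1}]$ and \eqref{neg} at $\tau_{j+1}$. Finally,
\begin{align*}
0&=v(\tau_{j+1})-v(\tau_j)=\sum_{k\ge1}w_k(1-e^{-\mu_kd})Y_k(\tau_j^+),\\
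0&=e^{\mu_1d}v(\tau_{j+1})-v(\tau_j)=(e^{\mu_1d}-1)Y_0(\tau_j^+)+\sum_{k\ge2}w_k(1-e^{-(\mu_k-\mu_1)d})Y_k(\tau_j^+).
\end{align*}
The first identity forces $Y_1(\tau_j^+)<0$, and the second forces $Y_0(\tau_j^+)<0$. \hfill$\qed$

\begin{lem}\label{Llyap}
There are $c>0$ and $\gamma\in(0,\kappa]$, independent of $n$ and of the nodes, such that the touching solution satisfies
\[
|Y_1(\tau)|\ge|Y_1(\tau_n^-)|\ge c\exp\Big(-\sigma\tau_n-\kappa n+\gamma\sum_{j=0}^{n-1}f_h(\tau_{j+1}-\tau_j)\Big),\qquad 0<\tau<\tau_n .
\]
\end{lem}
\textit{Proof:} The first inequality holds because both the flow and the jumps reduce $|Y_1|$. For the second, consider the Lyapunov function
\[
V=\sum_{k\ge1}p_k\log|Y_k|-p_0\log|Y_0| .
\]
The series converges because $\log|Y_k|=O(\mu_k)$ for fixed nodes. Between nodes, $\dot V=-P\sigma$.

At a node $\tau_j$ with $j<n$, put $\vartheta_k^j=\frac12\big|\log\big(Y_k(\tau_j^+)/Y_k(\tau_j^-)\big)\big|>0$. Then
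\[
|Y_k(\tau_j^+)+Y_k(\tau_j^-)|=a_j\coth\vartheta_k^j .
\]
Adding the equations $v(\tau_j^+)=0$ and $v(\tau_j^-)=0$, and using the signs in Lemma \ref{Ltouch}, we see that $\vartheta^j$ solves \eqref{con}. The jump reduces $|Y_0|$ and $|Y_1|$ and increases every other $|Y_k|$. So Lemma \ref{Lconv} gives
\[
V(\tau_j^+)-V(\tau_j^-)=-2\Big(p_1\vartheta_1^j-\sum_{k\ne1}p_k\vartheta_k^j\Big)\ge-P\kappa+\gamma_0D(\vartheta^j).
\]
Summing,
\begin{equation}\label{Vlow}
V(\tau_n^-)\ge V(0^-)-P(\sigma\tau_n+\kappa n)+\gamma_0\sum_{j<n}D(\vartheta^j).
\end{equation}

For $k=0,1$ we have $|Y_k(\tau_j^\pm)|=\frac{a_j}2(\coth\vartheta_k^j\mp1)$. Following $Y_1/Y_0$ from one node to the next gives, for $j\le n-2$,
\[
e^{\mu_1(\tau_{j+1}-\tau_j)}=\frac{\coth\vartheta_1^j-1}{\coth\vartheta_0^j-1}\cdot\frac{\coth\vartheta_0^{j+1}+1}{\coth\vartheta_1^{j+1}+1}.
\]
The right side is a smooth function of four variables. At $\vartheta^j=\vartheta^{j+1}=\vartheta^*$ it equals $e^{2(\vartheta_0^*-\vartheta_1^*)}=e^{\mu_1h}$. Since $f_h\le1$, it follows that $f_h(\tau_{j+1}-\tau_j)\le C\big(D(\vartheta^j)+D(\vartheta^{j+1})\big)$. Hence
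\begin{equation}\label{jit}
\sum_{j<n}f_h(\tau_{j+1}-\tau_j)\le1+C\sum_{j<n}D(\vartheta^j).
\end{equation}

At $\tau_n^-$, \eqref{neg} gives $\sum_{k\ge2}Y_k<|Y_1|$. Thus $Y_k<|Y_1|$ for $k\ge2$, and
\[
|Y_0|=w_1|Y_1|-\sum_{k\ge2}w_kY_k\ge(w_1-w_2)|Y_1| .
\]
Therefore $V(\tau_n^-)\le P\log|Y_1(\tau_n^-)|+C$. Combine this with \eqref{Vlow} and \eqref{jit}, and decrease $\gamma$ if necessary so that $\gamma\le\kappa$. \hfill$\qed$

\subsection{The test function}

We use the heat kernel
\begin{equation}\label{G}
G(x,t)=2\sum_{k\ge1}e^{-\mu_kt}\cos\omega_kx=\frac1{\sqrt{\pi t}}\sum_{i\in\mathbb Z}(-1)^ie^{-(x-2i)^2/(4t)},
\end{equation}
and we write $\tilde G$ for the first series without its $k=1$ term. On any interval $[0,\ell]$ with $\ell<2$, $G(\cdot,t)$ tends to the unit mass at $0$ as $t\to0$. For the touching solution, define
\[
\psi(x,\tau)=-2\sum_{k\ge1}Y_k(\tau)\cos\omega_kx .
\]
Between nodes, $\psi_\tau=\psi_{xx}$, $\psi_x(0,\tau)=\psi(1,\tau)=0$ and $\psi(0,\tau)=-\dot v(\tau)$. At the node $\tau_j$, $\psi$ acquires the additional term $-a_jG(x,\tau-\tau_j)$. So $\psi$ changes sign, but it has the following two positivity properties.

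\begin{lem}\label{Lpsi}
We have $\psi(\cdot,\tau_n^-)\ge0$ on $[0,1]$, and $-\psi_x(1,\tau)\ge\pi|Y_1(\tau)|$ between nodes.
\end{lem}
\textit{Proof:} Jacobi's product formula for the second theta function (Whittaker \& Watson, 1927, Chapter 21) reads
\[
\frac{G(x,t)}{\cos\omega_1x}=2e^{-\mu_1t}\prod_{i\ge1}\big(1-e^{-2i\pi^2t}\big)\big(1+2e^{-2i\pi^2t}\cos\pi x+e^{-4i\pi^2t}\big).
\]
Every factor is positive and nonincreasing in $x\in[0,1)$. Hence $\tilde G/\cos\omega_1x$ is nonincreasing in $x$. For $k\ge2$ we have $Y_k^*=\sum_{i\ge1}z^{-i}e^{-\mu_kih}$, and so
\[
\psi(x,\tau)=2|Y_1(\tau)|\cos\omega_1x-\sum_{i\ge1}z^{-i}\tilde G(x,\tau+ih)-\sum_{\tau_j<\tau}a_j\tilde G(x,\tau-\tau_j).
\]
Since $a_j>0$, the ratio $R=\psi/\cos\omega_1x$ is nondecreasing in $x$. By \eqref{neg}, $R(0,\tau_n^-)>0$, which proves the first claim. The mean of $R$ against the probability density $2\cos^2\omega_1x$ is $2|Y_1|$. Therefore $-\psi_x(1,\tau)=\omega_1R(1^-,\tau)\ge\pi|Y_1(\tau)|$. \hfill$\qed$

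\section{Optimal Event-triggered Boundary Control}

\subsection{A speed limit for every trigger}

We begin with an estimate on a fixed domain. It imposes no boundary condition at the right end, which allows us to apply it inside the melt without linearizing the plant.

\begin{lem}\label{Lfix}
Let $U\ge0$ solve $U_t=U_{xx}$ on $[0,1]\times[t_a,t_b]$. Suppose that $[t_a,t_b]$ is divided into $n$ intervals of lengths $d_1,\dots,d_n$, on each of which $U_x(0,\cdot)$ is constant. Then, with $c>0$ depending only on $h$,
\[
\int_0^1U(x,t_b)dx\ge c\exp\Big(-\sigma(t_b-t_a)-\kappa n+\gamma\sum_{i=1}^nf_h(d_i)\Big)\int_{t_a}^{t_b}U(1,t)dt .
\]
\end{lem}
\textit{Proof:} Reverse time by $\tau=t_b-t$, and take the touching solution whose nodes are the endpoints of the $n$ intervals. Let $I(\tau)=\int_0^1U(x,t_b-\tau)\psi(x,\tau)dx$. Between nodes, integration by parts gives
\[
\dot I(\tau)=U(1,t_b-\tau)\psi_x(1,\tau)-U_x(0,t_b-\tau)\dot v(\tau).
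\]
The last term integrates to zero over each interval, because the flux is constant there and $v$ vanishes at both ends. At a node, $I$ jumps by $-a_jU(0,t_b-\tau_j)\le0$. By Lemma \ref{Lpsi},
\[
0\le I(\tau_n^-)\le I(0^-)-\pi\int_0^{\tau_n}|Y_1(\tau)|\,U(1,t_b-\tau)d\tau .
\]
Since $I(0^-)\le2\sum_{k\ge1}|Y_k^*|\int_0^1U(x,t_b)dx$, Lemma \ref{Llyap} completes the proof. \hfill$\qed$

\begin{thme}\label{T1}
Let $h>0$, and let $\sigma,\kappa,\gamma>0$ be the constants of \eqref{sk} and Lemma \ref{Llyap}, which depend only on $h$. For every admissible solution and every $\varepsilon>0$ there is $c>0$ such that, for all large $t$,
\begin{equation}\label{main}
1-s(t-1)\ge c\exp\big(-(\sigma+\varepsilon)t-\kappa N(t)+\gamma J_h(t)\big).
\end{equation}
Consequently:
\begin{enumerate}
\item If $\liminf_{t\to\infty}N(t)/t\le1/h$, then $r\le\rho(h)$.
\item If $\limsup_{t\to\infty}N(t)/t\le1/h$, then
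\[
r\le\rho(h)-\gamma\limsup_{t\to\infty}\frac{J_h(t)}t .
\]
In this case $r=\rho(h)$ is possible only if $N(t)/t\to1/h$ and $J_h(t)/N(t)\to0$.
\end{enumerate}
\end{thme}
\textit{Proof:} Choose $\ell\in(0,1)$ with $(\sigma+2\gamma)(\ell^{-2}-1)\le\varepsilon$. By Lemma \ref{Lmom} there is $t_a>0$ such that $s(t)>\ell$ and $u(\ell,t)>0$ for $t\ge t_a$. Let $t\ge t_a+2$. By \eqref{tail} there is $t_b\in[t-1,t]$ with
\[
2\int_0^{s(t_b)}u(x,t_b)dx\le1-s(t-1).
\]
Apply Lemma \ref{Lfix} to $U(x,t')=u(\ell x,\ell^2t')$ on the time interval $[t_a/\ell^2,t_b/\ell^2]$, divided at the rescaled event times. There are at most $N(t_b)+1$ pieces. The integral of $U(1,\cdot)$ is at least $\int_{t_a}^{t_a+1}u(\ell,\tau)d\tau>0$. The rescaling multiplies dwell-times by $\ell^{-2}$, and $f_h$ is $2$-Lipschitz, so
\[
\sum_if_h(d_i)\ge J_h(t_b)-N(t_a)-1-2(\ell^{-2}-1)t_b .
\]
We obtain
\[
1-s(t-1)\ge c\exp\big(-(\sigma+\varepsilon)t_b-\kappa N(t_b)+\gamma J_h(t_b)\big),
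\]
with $c$ independent of $t$. The exponent is nonincreasing in $t_b$, because $f_h\le1$ and $\gamma\le\kappa$. This proves \eqref{main}.

Taking logarithms and letting $\varepsilon\to0$ gives
\[
r\le\sigma+\liminf_{t\to\infty}\frac{\kappa N(t)-\gamma J_h(t)}{t}.
\]
Both consequences follow from $\kappa>0$, $J_h\ge0$ and $\sigma+\kappa/h=\rho(h)$. \hfill$\qed$

\subsection{An observer-based controller that attains the limit}

We use the observer of Koga, Diagne and Krstic (2019) with the gain $\lambda=2\pi^2$:
\begin{equation}\label{obs}
\begin{gathered}
\hat u_t=\hat u_{xx}+\lambda s\,\frac{I_1\big(\sqrt{\lambda(s^2-x^2)}\big)}{\sqrt{\lambda(s^2-x^2)}}\,\big(\dot s+\hat u_x(s,t)\big),\quad 0<x<s=s(t),\\
-\hat u_x(0,t)=q(t),\qquad\hat u(s(t),t)=0,\qquad\hat u(\cdot,0)=0,
\end{gathered}
\end{equation}
where $I_1$ is the modified Bessel function. They show (Section V of that paper) that an invertible Volterra transformation maps $u-\hat u$ to a solution of
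\[
\tilde w_t=\tilde w_{xx}-\lambda\tilde w,\qquad\tilde w_x(0,t)=\tilde w(s(t),t)=0 .
\]
The kernels of the transformation and its inverse are explicit, continuous and independent of $t$ and $q$. By the maximum principle, $\sup|\tilde w|$ decays at least like $e^{-\lambda t}$. Hence, as long as $s\le3/2$,
\begin{equation}\label{err}
\int_0^{s(t)}|u-\hat u|\,dx\le C_0e^{-\lambda t},
\end{equation}
with $C_0$ computable from $H$ and $s_0$. We do not need the error to have a sign.

Define the energy deficit and the modes
\[
E=1-s-\int_0^su\,dx,\qquad m_k=\int_0^su\cos\omega_kx\,dx,
\]
and let $\hat E,\hat m_1$ be the same quantities computed from $\hat u$. By \eqref{mom},
\begin{equation}\label{modes}
\dot E=-q,\qquad\dot m_k=-\mu_km_k+q-\dot s\cos\omega_ks .
\end{equation}
Put $\eta=z^{3/2}$ and
\[
g_1=\frac{(1-z)(1-\eta)}{h(1-z_1)},\qquad g_2=\frac{\mu_1(z_1-z)(z_1-\eta)}{(1-z_1)^2}.
\]
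Given $\varepsilon>0$ and an integer $j_0$, let $t_j=jh$ and apply on $[t_j,t_{j+1})$ the flux
\begin{equation}\label{law}
q_j=\begin{cases}h^{-1}\big[\hat E(t_j)-\varepsilon-C_0e^{-\lambda t_j}\big]_+,&j<j_0,\\[2pt]
g_1\hat E(t_j)+g_2\hat m_1(t_j),&j\ge j_0.\end{cases}
\end{equation}
The first line is the energy feedback of the earlier designs with gain $1/h$, aimed slightly short of the setpoint. The second line places a closed-loop pole on the sampling zero $z$.

\begin{thme}\label{T2}
Let $h>0$, and let $H$ and $s_0$ be as in Assumption \ref{A}. There are $\varepsilon$, $j_0$ and $M$, depending only on $h,H,s_0$, with the following property. For every $u_0$ satisfying Assumption \ref{A}, the closed-loop system \eqref{plant}, \eqref{obs}, \eqref{law} has a unique global solution, this solution is admissible, and
\[
1-s(t)+\max_{0\le x\le s(t)}u(x,t)\le Me^{-\rho(h)t},\qquad t\ge0 .
\]
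Its convergence rate is exactly $\rho(h)$, the largest possible at event rate $1/h$.
\end{thme}
\textit{Proof:} Let $\nu=3\rho/2$. By Lemma \ref{Lrho}, $\rho<\nu<2\rho<\lambda<\mu_2$. The constants $c,C$ below depend only on $h,H,s_0$.

\textit{Step 1: The approach phase.} Take $\varepsilon\le1-s_0-Hs_0^2/2$, so that $E(0)\ge\varepsilon$. For $j<j_0$ the flux is nonnegative, so the solution exists and $u\ge0$. Also
\[
E(t_{j+1})=\min\big\{E(t_j),\ \varepsilon+C_0e^{-\lambda t_j}+E(t_j)-\hat E(t_j)\big\}.
\]
By \eqref{err} and induction, $\varepsilon\le E(t_{j+1})\le\varepsilon+2C_0e^{-\lambda t_j}$ and $s<1$. Hence $0\le q(t)\le Ce^{-\lambda t}$. Comparison with the heat equation on $[0,1]$ gives
\[
u(x,t)\le Ce^{-\mu_1t}+\int_0^tG(x,t-\tau)q(\tau)d\tau\le Ce^{-\mu_1t}.
\]
Choose $j_0$ large, depending on $\varepsilon$, and move the time origin to $t_{j_0}$. Then
\begin{equation}\label{init}
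0\le u(\cdot,0)\le\varepsilon^2,\qquad|E(0)-\varepsilon|\le\varepsilon^2,\qquad\int_0^{s(t)}|u-\hat u|\,dx\le\varepsilon^2e^{-2\rho t},
\end{equation}
the last bound holding as long as $s\le3/2$.

\textit{Step 2: Two solutions of the linear model.} Consider
\[
\dot E=-q,\qquad\dot m_k=-\mu_km_k+q,\qquad v=2\sum_{k\ge1}m_k,\qquad q_j=g_1E(t_j)+g_2m_1(t_j).
\]
The pair $X_j=(E(t_j),m_1(t_j))$ obeys $X_{j+1}=AX_j$, where $A$ has characteristic polynomial
\begin{equation}\label{char}
(\xi-1)(\xi-z_1)+hg_1(\xi-z_1)-\frac{1-z_1}{\mu_1}g_2(\xi-1)=(\xi-z)(\xi-\eta).
\end{equation}
The two sides are equal because they are monic and agree at $\xi=1$ and $\xi=z_1$.

The first solution is the touching solution with nodes $jh$, for which $a_j=z^j$. Set $q^*=Y_0$, $m_k^*=(Y_0-Y_k)/\mu_k$ and $E^*(t)=\int_t^\infty q^*$. Then
\[
q_j^*=-\frac{z^{j+1}}{1-z},\qquad E^*(t_j)=\frac{hq_j^*}{1-z},\qquad m_k^*(t_j)=\frac{(1-z_k)q_j^*}{\mu_k(z-z_k)} .
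\]
The feedback law holds because \eqref{char} vanishes at $z$. Thus $X_0^*$ is an eigenvector of $A$ for $z$. The wall temperature satisfies $v^*\ge0$ by Lemma \ref{Ltouch}.

The second solution, marked with a bar, starts from $E=1$ and $m_k=0$. By \eqref{char},
\[
\sum_{j\ge0}\bar q_j\xi^{-j}=g_1\frac{\xi}{\xi-\eta}\cdot\frac{\xi-z_1}{\xi-z}.
\]
Hence $\bar v(t)=g_1\sum_{0\le i\le t/h}\eta^iv^\circ(t-ih)$, where $v^\circ$ is the response from rest to the flux
\[
q_0^\circ=1,\qquad q_j^\circ=-(z_1-z)z^{j-1}=\chi q_j^*\quad(j\ge1),\qquad\chi=\frac{(z_1-z)(1-z)}{z^2}>0 .
\]
Clearly $v^\circ\ge0$ on $[0,h]$. Moreover,
\[
m_k^\circ(h)-\chi m_k^*(h)=\frac{(1-z_k)(z_1-z_k)}{\mu_k(z-z_k)}
\]
is zero for $k=1$ and positive for $k\ge2$. These differences decay freely after time $h$, so $0<v^\circ-\chi v^*\le Ce^{-\mu_2t}$ for $t\ge h$. In the sum for $\bar v$, keep either the term $i=0$ or the term with $t-ih\in[h,2h)$. This gives the lower bound in
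\begin{equation}\label{margin}
c\big(v^*(t)+e^{-\nu t}\big)\le\bar v(t)\le Ce^{-\rho t},\qquad t\ge h .
\end{equation}
The upper bound follows from $v^\circ\le Ce^{-\rho t}$ and $\eta<z$.

\textit{Step 3: The nonlinear plant.} Let $K\ge1$. Let $t_\infty$ be the supremum of the times up to which the solution exists and satisfies
\begin{equation}\label{boot}
u\ge0,\qquad|1-s(t)|\le K\varepsilon e^{-\rho t}.
\end{equation}
We will fix $K$ large and then take $K^2\varepsilon$ small. By \eqref{init}, $q_0=g_1\varepsilon+O(\varepsilon^2)>0$. So on $[0,h]$ the solution exists, $u\ge0$, $s\le1-E\le1+C\varepsilon$, and $u\le\varepsilon^2+q_0(2-x)\le C\varepsilon$. Also $u(0,h)>0$, because $u\geq0$ and $q_0>0$. Hence $t_\infty>h$ if $K$ is large.

For $t\le t'<t_\infty$, the monotonicity of $s$ and \eqref{boot} give
\begin{equation}\label{quad}
\int_t^{t'}\dot s\,|1-s|\,d\tau\le K^2\varepsilon^2e^{-2\rho t}.
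\end{equation}
Since $|\cos\omega_1s|\le\omega_1|1-s|$, equations \eqref{modes}, \eqref{init} and \eqref{quad} yield $X_{j+1}=AX_j+O(K^2\varepsilon^2z^{2j})$ whenever $t_{j+1}<t_\infty$. Diagonalize $A$ and use $z^2<\eta<z$. We find a number $a$ with $|a|\le CK^2\varepsilon^2$ such that
\[
X_j=\varepsilon\bar X_j+aX_j^*+O(K^2\varepsilon^2\eta^j),\qquad t_j<t_\infty .
\]
Using \eqref{law} and integrating \eqref{modes} within each holding interval, we get, for $t<t_\infty$,
\begin{equation}\label{exp}
(q,E,m_1)=\varepsilon(\bar q,\bar E,\bar m_1)+a(q^*,E^*,m_1^*)+O(K^2\varepsilon^2e^{-\nu t}).
\end{equation}

Since $s<2$, we have $u(0,t)=\lim_{\delta\to0^+}2\sum_{k\ge1}e^{-\mu_k\delta}m_k(t)$. Solving \eqref{modes} for $k\ge2$ gives
\begin{equation}\label{duh}
\begin{split}
u(0,t)={}&2m_1(t)+\int_0^t\tilde G(0,t-\tau)q(\tau)d\tau\\
&+\int_0^{s(0)}\tilde G(x,t)u(x,0)dx-\int_0^t\tilde G(s(\tau),t-\tau)\dot s(\tau)d\tau .
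\end{split}
\end{equation}
We use three properties of the kernel.
\begin{itemize}
\item $\tilde G(0,t)>0$ and $\int_0^\infty e^{\nu t}\tilde G(0,t)dt=\sum_{k\ge2}2/(\mu_k-\nu)<\infty$.
\item $|\tilde G(x,t)|\le Ce^{-\mu_2t}$ for $t\ge h$.
\item $|\tilde G(x,t)|\le C|1-x|e^{-\mu_2t}$ for $|1-x|\le\frac12$ and all $t>0$. Indeed $\tilde G(1,t)=0$, and $\tilde G_x$ is estimated by the first series in \eqref{G} for $t\ge1$ and by the second for $t\le1$.
\end{itemize}
By \eqref{init}, \eqref{quad} and $2\rho<\mu_2$, the second line of \eqref{duh} is $O(K^2\varepsilon^2e^{-2\rho t})$ for $t\ge h$. The two linear solutions satisfy \eqref{duh} with the second line replaced by $0$ for $\bar v$ and by $O(e^{-\mu_2t})$ for $v^*$. Inserting \eqref{exp} and then using \eqref{margin}, we obtain
\[
|u(0,t)-\varepsilon\bar v(t)|\le CK^2\varepsilon^2\big(v^*(t)+e^{-\nu t}\big)\le CK^2\varepsilon^2\,\bar v(t),\qquad h\le t<t_\infty .
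\]
If $K^2\varepsilon$ is small, it follows that
\begin{equation}\label{wall}
0<\tfrac12\varepsilon\bar v(t)\le u(0,t)\le C\varepsilon e^{-\rho t},\qquad h\le t<t_\infty,
\end{equation}
and \eqref{exp} gives $|E(t)|\le C\varepsilon e^{-\rho t}$.

Because $\sqrt\rho<\pi$, the function $\cos(\sqrt\rho\,(x-\frac12))$ is bounded below by a positive constant on $[0,1+K\varepsilon]$ when $K\varepsilon$ is small. Compare $u$ with the solution $C\varepsilon e^{-\rho t}\cos(\sqrt\rho\,(x-\frac12))$ of the heat equation, using the bounds on $u(0,t)$ and $u(\cdot,0)$. This gives $u\le C\varepsilon e^{-\rho t}$. Therefore
\[
|1-s|\le|E|+\int_0^su\,dx\le C_1\varepsilon e^{-\rho t},
\]
with $C_1$ independent of $K$ and $\varepsilon$. Fix $K\ge2C_1$, then $\varepsilon$, then $j_0$.

Suppose $t_\infty<\infty$. The solution continues past $t_\infty$ by the criterion in Section 2. By \eqref{wall} and the last estimate, \eqref{boot} persists for a short time, which is a contradiction. So $t_\infty=\infty$, and the stated decay holds. The interface is nondecreasing and tends to $1$, hence $s\le1<L$ and the solution is admissible. Theorem \ref{T1} gives $r=\rho(h)$. \hfill$\qed$

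\begin{rmk}\rm\textit{(Selection of the parameters)} The gains $g_1,g_2$ depend only on $h$. Any sufficiently small $\varepsilon$ works, and Step 1 shows that $j_0h\ge C+(2/\mu_1)\log(1/\varepsilon)$ is then enough. We have not tried to optimize the transient constant $M$.
\end{rmk}

\section{Numerical Values and Discussion}

Solving \eqref{rho} gives the following rounded values. The last row compares the optimal rate with the ceiling $\pi^2/4$ for nonnegative fluxes from Remark \ref{Rpos}.
\[
\begin{array}{c|ccccccc}
h&\to0&0.1&0.2&0.5&1&2&\to\infty\\\hline
\rho(h)&9.87&8.64&7.31&5.26&4.06&3.30&2.47\\
4\rho(h)/\pi^2&4&3.5&3.0&2.1&1.6&1.3&1
\end{array}
\]
For the paraffin example of Rathnayake and Diagne (2022), $\alpha\approx1.17\times10^{-7}$ m$^2$/s and $s_r=2$ cm, so the time unit is about $57$ min. One event every $50$ min corresponds to $h\approx0.88$ and $\rho\approx4.25$. The best asymptotic time constant is then about $13$ min. With a nonnegative flux it is at least $23$ min, even if the flux is updated continuously.

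These comparisons concern the asymptotic rate of the undisturbed plant, and they count control updates, not measurements. The controller \eqref{law} keeps the wall above the melting temperature by a margin that decays to zero. We make no claim that it preserves \eqref{valid} under persistent noise or parameter errors, and Theorem \ref{T1} does not exclude a benefit from event-triggering in those settings.

\section{Conclusion}

For the one-phase Stefan problem with a held boundary flux, an average of one event per time $h$ permits no convergence rate above the root $\rho(h)$ of \eqref{rho}. Persistent jitter in the dwell-times strictly lowers this limit. Under Assumption \ref{A}, a periodic observer-based controller attains it while keeping the model valid. The corresponding trade-off for the two-phase problem, and for a plant subject to disturbances, is not addressed here.

\section*{References}
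\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antunes, D. J., \& Hespanha, J. P. (2023a). Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033.

Antunes, D. J., \& Hespanha, J. P. (2023b). Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control. arXiv:2310.17031.

\AA str\"om, K. J., \& Bernhardsson, B. M. (2002). Comparison of Riemann and Lebesgue sampling for first order stochastic systems. \textit{41st IEEE Conference on Decision and Control}, 2011--2016.

\AA str\"om, K. J., Hagander, P., \& Sternby, J. (1984). Zeros of sampled systems. \textit{Automatica, 20}, 31--38.

Dunbar, W. B., Petit, N., Rouchon, P., \& Martin, P. (2003). Motion planning for a nonlinear Stefan problem. \textit{ESAIM: Control, Optimisation and Calculus of Variations, 9}, 275--296.

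Fasano, A., \& Primicerio, M. (1977). General free-boundary problems for the heat equation, I. \textit{Journal of Mathematical Analysis and Applications, 57}, 694--723.

Hardy, G. H., Littlewood, J. E., \& P\'olya, G. (1952). \textit{Inequalities} (2nd ed.). Cambridge University Press.

Koga, S., Demir, C., \& Krstic, M. (2023). Event-triggered safe stabilizing boundary control for the Stefan PDE system with actuator dynamics. \textit{American Control Conference}, 1794--1799.

Koga, S., Diagne, M., \& Krstic, M. (2019). Control and state estimation of the one-phase Stefan problem via backstepping design. \textit{IEEE Transactions on Automatic Control, 64}, 510--525. Section numbers refer to arXiv:1703.05814.

Koga, S., Karafyllis, I., \& Krstic, M. (2019). Sampled-data control of the Stefan system. arXiv:1906.01434. See also \textit{Automatica, 127} (2021), 109538.

Koga, S., \& Krstic, M. (2020). \textit{Materials Phase Change PDE Control and Estimation: From Additive Manufacturing to Polar Ice}. Springer.

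Koga, S., \& Krstic, M. (2026). Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics. arXiv:2605.25084.

Loh\'eac, J., Tr\'elat, E., \& Zuazua, E. (2017). Minimal controllability time for the heat equation under unilateral state or control constraints. \textit{Mathematical Models and Methods in Applied Sciences, 27}, 1587--1644.

Petrus, B., Bentsman, J., \& Thomas, B. G. (2012). Enthalpy-based feedback control algorithms for the Stefan problem. \textit{51st IEEE Conference on Decision and Control}, 7037--7042.

Rathnayake, B., \& Diagne, M. (2022). Observer-based event-triggered boundary control of the one-phase Stefan problem. arXiv:2210.00412.

Sherman, B. (1970). A general one-phase Stefan problem. \textit{Quarterly of Applied Mathematics, 28}, 377--382.

Whittaker, E. T., \& Watson, G. N. (1927). \textit{A Course of Modern Analysis} (4th ed.). Cambridge University Press.

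\endgroup
\end{document}
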